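# Matching the Sample Fréchet Mean in One Pass on Every Hadamard Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample Fréchet mean is usually computed by storing the data and visiting them repeatedly. Polyak–Ruppert averaging reproduces it to first order in one pass, but only under smoothness conditions. We construct a tuning-free one-pass estimator whose mean squared distance from the sample Fréchet mean is $o(1/n)$ in every separable Hadamard space and for every distribution with finite variance. It uses only distances and geodesics, and the number of stored points may grow arbitrarily slowly. Its weights depend on the data, and this is necessary. On three half-planes glued along a line, an averaging scheme with data-independent weights has strictly larger first-order risk than the sample mean unless it stores $(1-o(1))n$ points.

## 1 Introduction

Phylogenetic trees, hyperbolic embeddings and positive definite matrices are commonly treated as points of a Hadamard space $(\mathcal X,d)$, that is, a complete geodesic space of nonpositive curvature in the CAT(0) sense. For i.i.d. observations $Z_1,\dots,Z_n$, the population and sample Fréchet means are
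$$
x_\star=\arg\min_x \mathbb E\, d^2(x,Z_1),\qquad \bar x_n=\arg\min_x \frac1n\sum_{i=1}^n d^2(x,Z_i). \tag{1}
$$
The sample mean has a detailed limit theory on manifolds (Bhattacharya and Patrangenaru, 2005) and on singular spaces (Hotz et al., 2013; Barden and Le, 2018; Mattingly et al., 2023). General algorithms for computing it make many passes through the data (Bačák, 2014a; Miller et al., 2015). We ask whether an estimator $\hat x_n$ that reads each observation once, and stores few points, can satisfy
$$
n\,\mathbb E\, d^2(\hat x_n,\bar x_n)\longrightarrow0 . \tag{2}
$$

The usual streaming estimator is the inductive mean, which moves a fraction $1/t$ of the way toward $Z_t$. It attains the root-$n$ rate in every Hadamard space (Sturm, 2003), but it does not satisfy (2). On a manifold where half the population objective has Hessian $hI$, its asymptotic variance exceeds that of $\bar x_n$ by the factor $h^2/(2h-1)$; see Arnaudon et al. (2012) for its limit law. This factor is unbounded over distributions on the hyperbolic plane.

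Iterate averaging removes this loss for smooth problems in Euclidean space (Polyak and Juditsky, 1992) and on manifolds (Tripuraneni et al., 2018). Frostig et al. (2015) match smooth empirical risk minimization in one pass by variance reduction. Duchi and Ruan (2021) and Davis et al. (2024) allow constraints or nonsmooth terms, provided a smooth active manifold can be identified. A Hadamard space need not have a Hessian, a linear tangent space or an active manifold at $x_\star$. Some spaces, such as open books, have an explicit formula for $\bar x_n$, but we know of no earlier method that achieves (2) in general.

We prove that (2) is attainable whenever the variance is finite. A few initial observations divide the space into cells. For each cell we retain a count and the latest observation, and we feed resampled copies of these observations to a weighted inductive mean. The counts preserve the sampling fluctuation between cells. Replacing the stored observations prevents the bias that rounding to cell centers would cause. We also prove that no choice of step sizes, iterate averaging, minibatches or data splitting can achieve (2) in general while discarding a positive fraction of the sample.

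Several ingredients are borrowed. Weighting cells by their frequencies is post-stratification. Hofmann et al. (2015), Allen-Zhu et al. (2016) and Bietti and Mairal (2017) use groups of similar examples to reduce variance in smooth Euclidean optimization. Our analysis uses algorithmic stability (Bousquet and Elisseeff, 2002), which Sherman et al. (2021) applied to streams in random order. Its combination with the quadruple inequality follows work on barycenters by Schötz (2019), Escande (2024) and Brunel and Serres (2025).

Section 2 describes the estimator, Section 3 states the upper and lower bounds, and Section 4 discusses their scope. Technical lemmas and proofs are in the appendices.

## 2 Methodology

For a probability measure $\mu$ with finite second moment, let $\mathsf b(\mu)$ be its barycenter, the unique minimizer of $\int d^2(\cdot,z)\,\mu(dz)$. For $0<\gamma\le1$, put
$$
\Pi_\gamma(x,\mu)=\mathsf b\{(1-\gamma)\delta_x+\gamma\mu\}. \tag{3}
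$$
In particular, $\Pi_\gamma(x,\delta_z)$ lies a fraction $\gamma$ of the way along the geodesic from $x$ to $z$. The algorithm uses only this special case.

### 2.1 Cells and representatives

Choose integers $1\le K\le B\le n/2$. The first $B$ observations form a burn-in, and the last $K$ of them are kept as landmarks $c_1,\dots,c_K$. One may take $B=K$. Assign each point to the cell of its nearest landmark, breaking ties by index.

Write $N=n-B$ and $U_t=Z_{B+t}$ for $1\le t\le N$, and let $L_t$ be the cell of $U_t$. For $j\le t$, define
$$
\tau_t(j)=\max\{i\le t:L_i=L_j\},\qquad
P_t=\frac1t\sum_{j=1}^t\delta_{U_j},\qquad
Q_t=\frac1t\sum_{j=1}^t\delta_{U_{\tau_t(j)}}. \tag{4}
$$
Thus $Q_t$ replaces each past observation by the latest observation in its cell. It can be stored using $K$ points and $K$ counters.

### 2.2 Resampled inductive mean

Fix an exponent $\lambda\ge2$ and an integer $M\ge1$. Time $t$ receives total weight
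$$
a_t=t^\lambda-(t-1)^\lambda, \tag{5}
$$
divided equally among $M$ independent draws from $Q_t$.

**Algorithm 1** (Resampled inductive mean).

*Input:* landmarks, the stream $U_1,\dots,U_N$, and parameters $\lambda,M$.

1. Set $A=0$, $x=c_1$ and $n_1=\dots=n_K=0$.
2. For $t=1,\dots,N$:
   - Find the cell $k$ of $U_t$. Set $n_k\leftarrow n_k+1$ and $Y_k\leftarrow U_t$.
   - Repeat $M$ times: draw a cell $l$ with probability $n_l/t$, set $A\leftarrow A+a_t/M$, and move $x$ a fraction $a_t/(MA)$ of the way toward $Y_l$.
3. Return $x^{(\lambda)}=x$.

### 2.3 Choice of exponent and computation

During the pass, accumulate
$$
r^2=\frac1N\sum_{t=1}^N\min_k d^2(U_t,c_k),\qquad s^2=\frac1N\sum_{t=1}^N d^2(U_t,c_1). \tag{6}
$$
Take $M=K$. Run Algorithm 1 in parallel for $\lambda=2,4,8,\dots$, up to the first power of two that is at least $2\sqrt K$. The runs share their counts and representatives. Report $\hat x_n=x^{(\hat\lambda)}$, where $\hat\lambda$ is the smallest of these exponents with
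$$
\hat\lambda\ge2/\theta,\qquad \theta=(r^2/s^2+1/K)^{1/2}. \tag{7}
$$
If $s=0$, all retained observations coincide and any run may be reported.

The procedure stores $2K+O(\log 2K)$ points and $O(K)$ numbers. Each observation costs $K$ distance evaluations and $O(K\log 2K)$ geodesic steps.

## 3 Theoretical Results

### 3.1 Assumptions

**Assumption 3.1** (Space and observations). The space $\mathcal X$ is a separable Hadamard space. The observations are i.i.d., and $\sigma^2=\inf_x\mathbb E\,d^2(x,Z_1)<\infty$.

We do not assume finite dimension, local compactness, a lower curvature bound, or the existence of a limit law for $\bar x_n$. Besides $\sigma$, the bounds involve only the nearest-neighbor distance
$$
\rho_K^2=\mathbb E\min_{1\le k\le K}d^2(Z_{K+1},Z_k). \tag{8}
$$

### 3.2 Bound for a stream in random order

The basic estimate holds for any fixed data set.

**Theorem 3.2.** Fix $K$ landmarks and $N$ data points in a Hadamard space, and let $U_1,\dots,U_N$ list the data in uniformly random order. Put $\sigma_N^2=\inf_x N^{-1}\sum_t d^2(x,U_t)$. For every $\lambda\ge2$ and $M\ge1$,
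$$
N\,\mathbb E\,d^2\{x^{(\lambda)},\mathsf b(P_N)\}\le\frac{16\sigma_N^2}{\lambda}+28\lambda r^2+\frac{8\lambda\sigma_N^2}{M}. \tag{9}
$$

The first term measures how far the recursion lags behind the changing sample mean. The second comes from variation within cells, and the third from resampling. The quantization error $r^2$ enters the mean squared distance divided by $N$. This is why the cells need not shrink at any prescribed rate.

### 3.3 Equivalence to the sample mean

**Theorem 3.3** (One-pass equivalence). Under Assumption 3.1, the estimator of Section 2.3 satisfies
$$
n\,\mathbb E\,d^2(\hat x_n,\bar x_n)\le960\,\sigma\rho_K+\frac{1920\,\sigma^2}{\sqrt K}+\frac{16\,\sigma^2B}{n}. \tag{10}
$$
Moreover, $\rho_K\to0$. Hence (2) holds whenever $K\to\infty$ and $B/n\to0$.

The sample mean satisfies $n\,\mathbb E\,d^2(\bar x_n,x_\star)\le\sigma^2$ (Boukhateb et al., 2026, Theorem 5.1). Minkowski's inequality and (2) therefore give
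$$
n\,\mathbb E\,d^2(\hat x_n,x_\star)-n\,\mathbb E\,d^2(\bar x_n,x_\star)\to0 .
$$
The logarithm map into the tangent cone at $x_\star$ is 1-Lipschitz. It follows that $\sqrt n\log_{x_\star}\hat x_n$ and $\sqrt n\log_{x_\star}\bar x_n$ have the same weak limit along any subsequence on which either converges.

The horizon need not be known. Start an instance with burn-in $j!$ and $K_j\le j!$ landmarks, and report it for $(j+1)!\le n<(j+2)!$. At most three instances are stored at a time, and (10) gives (2) for any $K_j\to\infty$.

### 3.4 Limits of averaging with fixed weights

An *averaging scheme with memory $m$* starts with no points and holds at most $m$ points between arrivals. Each arriving observation joins the held points. The scheme may then add finitely many new points, each a weighted barycenter of points already present, before discarding down to $m$. After the last arrival it outputs one of its points. Its storage for numbers is unrestricted.

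The scheme has *fixed weights* if all these choices are independent of the observations. They may depend on $n$, on time and on independent randomness. This class contains the inductive mean and geodesic stochastic gradient descent started at $Z_1$ with steps at most one. It also contains their iterate averages, minibatch versions, and divide-and-conquer averages.

Let $T$ be the tripod formed by three rays joined at a point $o$, and let $e_1,e_2,e_3$ be the points at distance one from $o$. On the open book $\mathbb R\times T$, consider
$$
P_\circ=\left(\tfrac12\delta_{-1}+\tfrac12\delta_1\right)\otimes\left(\tfrac12\delta_{e_1}+\tfrac14\delta_{e_2}+\tfrac14\delta_{e_3}\right). \tag{11}
$$
Its mean is $x_\star=(0,o)$.

**Theorem 3.4** (Fixed weights require almost the whole sample). For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $n$, every fixed-weight scheme with memory at most $(1-\varepsilon)n$ has an output $\tilde x_n$ satisfying, under $P_\circ$,
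$$
\mathbb P\{d(\tilde x_n,\bar x_n)\ge c/\sqrt n\}\ge c,\qquad
\mathbb E\,d^2(\tilde x_n,x_\star)\ge\mathbb E\,d^2(\bar x_n,x_\star)+c/n. \tag{12}
$$

A fixed-weight scheme with memory $n$ can return $\bar x_n$ exactly, so the threshold is sharp. Our estimator is an averaging scheme with data-dependent weights. Allowing such weights thus reduces the memory needed for (2) from $(1-o(1))n$ to any diverging sequence.

For the usual form of iterate averaging, the failure is more severe.

**Corollary 3.5** (Polyak–Ruppert averaging). Let $x_1=Z_1$ and $x_t=\Pi_{t^{-a}}(x_{t-1},\delta_{Z_t})$, where $0<a<1$. Let $\tilde x_n$ be the barycenter or the inductive mean of $x_1,\dots,x_n$. Under $P_\circ$, there is $c>0$ such that $\mathbb E\,d(\tilde x_n,x_\star)\ge cn^{-a/2}$ for all large $n$.

The convergence in Theorem 3.3 is not uniform over distributions. No averaging scheme with memory at most $(1-\varepsilon)n$ can make it uniform.

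**Corollary 3.6** (No uniform rate). Let $\varepsilon\in(0,1)$ and $\delta_n\downarrow0$. There is a compactly supported distribution on a separable Hadamard space, and an infinite set of sample sizes $n$, for which every averaging scheme with memory at most $(1-\varepsilon)n$ satisfies
$$
n\,\mathbb E\,d^2(\tilde x_n,\bar x_n)\ge\delta_n .
$$
Here the weights may depend arbitrarily on the data.

### 3.5 Geometric models and other losses

**Tree space and symmetric spaces.** Theorem 3.3 applies to the tree space of Billera et al. (2001), to hyperbolic spaces, and to positive definite matrices with the affine-invariant metric. In tree space, $\hat x_n$ inherits the limit laws of Barden and Le (2018), including those at singular points.

For a rate, suppose that for some $R>0$ and $D>2$ the support can be partitioned into at most $(R/\delta)^D$ sets of diameter at most $\delta$, for each $0<\delta\le R$. Since $p(1-p)^K\le1/K$, the minimum distance in (8) exceeds $\delta$ with probability at most $(R/\delta)^D/K$. Integration gives $\rho_K^2\le\frac{D}{D-2}R^2K^{-2/D}$. With $B=K$, the right side of (10) is then $O(K^{-1/D}+K/n)$.

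**Strongly convex losses.** The argument also applies to empirical risk minimization. Let the observations lie in a separable metric space $(\mathcal Z,d_{\mathcal Z})$, and let $\ell:\mathcal X\times\mathcal Z\to\mathbb R$ be lower semicontinuous in its first argument.

**Proposition 3.7.** Suppose that, along every geodesic $(x_\gamma)_{0\le\gamma\le1}$,
$$
\ell(x_\gamma,z)\le(1-\gamma)\ell(x_0,z)+\gamma\ell(x_1,z)-\gamma(1-\gamma)d^2(x_0,x_1).
$$
Suppose also that $\ell(\cdot,z)-\ell(\cdot,z')$ is $2d_{\mathcal Z}(z,z')$-Lipschitz. Let $\mathsf b(\mu)$ minimize $\int\ell(\cdot,z)\,\mu(dz)$, and replace (3) by the proximal map
$$
\Pi_\gamma(x,\mu)=\arg\min_y\Big\{(1-\gamma)d^2(y,x)+\gamma\int\ell(y,z)\,\mu(dz)\Big\}.
$$
Define the cells and $r,s,\sigma_N,\sigma,\rho_K$ in $(\mathcal Z,d_{\mathcal Z})$. Then Theorems 3.2 and 3.3 hold from any initial point, with $\bar x_n$ the empirical risk minimizer.

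After rescaling the loss, this covers ridge-penalized logistic regression with bounded features over any bounded closed convex subset of a separable Hilbert space. No regularity of the constraint at the solution is needed.

## 4 Discussion

In every separable Hadamard space, finite variance is enough for a single pass to recover the sample Fréchet mean to first order. Smoothness is needed for the classical method of averaging with fixed weights, but not for the conclusion itself.

The memory that (10) requires for a given relative accuracy can be exponential in the dimension, and we have not tested the method numerically. Whether polynomial memory suffices uniformly in tree space remains open. So does the question of whether a bounded number of stored points can achieve (2) for every distribution. Our lower bounds concern averaging schemes, and they do not apply to algorithms that construct points directly from coordinates.

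## Appendix A. Technical Lemmas

We use three standard inequalities for Hadamard spaces (Sturm, 2003; Bačák, 2014b). They are the variance inequality, Reshetnyak's quadruple inequality, and Jensen's inequality:
$$
d^2\{y,\mathsf b(\mu)\}\le\int[d^2(y,z)-d^2\{\mathsf b(\mu),z\}]\,\mu(dz), \tag{A.1}
$$
$$
|d^2(y,z)-d^2(x,z)-d^2(y,z')+d^2(x,z')|\le2d(x,y)\,d(z,z'), \tag{A.2}
$$
$$
\psi\{\mathsf b(\mu)\}\ge\int\psi\,d\mu\quad\text{for continuous, geodesically concave }\psi. \tag{A.3}
$$
They are needed only for finitely supported $\mu$. We write $W_1$ for the Wasserstein distance of order one.

### A.1 Comparison of recursions

**Lemma A.1.** Let $\alpha_u>0$, $A_u=\sum_{v\le u}\alpha_v$ and $\gamma_u=\alpha_u/A_u$. For finitely supported probability measures $\mu_u,\nu_u$, define
$$
x_u=\Pi_{\gamma_u}(x_{u-1},\mu_u),\qquad y_u=\Pi_{\gamma_u}(y_{u-1},\nu_u),\qquad g_u(z)=d^2(y_u,z)-d^2(x_u,z).
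$$
Then
$$
A_u^2\,d^2(x_u,y_u)\le\sum_{v\le u}\alpha_vA_v\int g_v\,d(\mu_v-\nu_v), \tag{A.4}
$$
$$
A_u\,d(x_u,y_u)\le\sum_{v\le u}\alpha_vW_1(\mu_v,\nu_v). \tag{A.5}
$$

*Proof.* Write $d_u=d(x_u,y_u)$. Apply (A.1) to the barycenter $x_u$ with comparison point $y_u$, and to $y_u$ with comparison point $x_u$. Adding the two inequalities gives
$$
2d_u^2\le(1-\gamma_u)\{g_u(x_{u-1})-g_u(y_{u-1})\}+\gamma_u\int g_u\,d(\mu_u-\nu_u).
$$
By (A.2), $g_u$ is $2d_u$-Lipschitz. The first term on the right is therefore at most $2(1-\gamma_u)d_ud_{u-1}$.

Bound this product by $d_u^2+(1-\gamma_u)^2d_{u-1}^2$ and multiply by $A_u^2$. Since $A_u(1-\gamma_u)=A_{u-1}$ and $A_0=0$, summation proves (A.4).

Alternatively, bound the integral by $2d_uW_1(\mu_u,\nu_u)$. This gives $d_u\le(1-\gamma_u)d_{u-1}+\gamma_uW_1(\mu_u,\nu_u)$, which proves (A.5). ∎

The case $u=1$ of (A.5) is the usual contraction $d\{\mathsf b(\mu),\mathsf b(\nu)\}\le W_1(\mu,\nu)$.

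**Lemma A.2** (Exchanging two inputs). Let $X,V,V'$ be random points on a finite probability space. Suppose a measure-preserving involution exchanges $V$ and $V'$ and takes $X$ to $X'$. If $d(X,X')\le w\,d(V,V')$ for a constant $w$, then
$$
|\mathbb E\{d^2(X,V)-d^2(X,V')\}|\le w\,\mathbb E\,d^2(V,V').
$$

*Proof.* Twice the expectation on the left equals
$$
\mathbb E\{d^2(X,V)-d^2(X,V')+d^2(X',V')-d^2(X',V)\}.
$$
Apply (A.2). ∎

### A.2 Averages on the tripod

Suppose $x(z_1,\dots,z_p)$ is computed by a fixed finite sequence of weighted barycenters. Its *weight vector* $v$ is the result of the same operations applied to the unit vectors of $\mathbb R^p$. It is a probability vector. Induction over the operations, using contraction and (A.3), gives
$$
d\{x(z),x(z')\}\le\sum_iv_i\,d(z_i,z_i'),\qquad \psi\{x(z)\}\ge\sum_iv_i\,\psi(z_i) \tag{A.6}
$$
for continuous concave $\psi$. The map $x$ also commutes with isometries.

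From now on, let $\psi:T\to\mathbb R$ equal $d(\cdot,o)$ on the first ray and $-d(\cdot,o)$ on the other two. This function is concave and 1-Lipschitz. Let $\|v\|$ be the Euclidean norm, and let $\|v\|_-$ be the norm after deleting one largest entry.

**Lemma A.3** (Bias of a stored point). Let the inputs be independent with law $\frac12\delta_{e_1}+\frac14\delta_{e_2}+\frac14\delta_{e_3}$, and put $\xi_i=\psi(z_i)$. For $x$ as above, define
$$
\beta=\psi(x)-\sum_iv_i\xi_i .
$$
Then $\beta\ge0$, and $\mathbb P(\beta\ge c_0\|v\|_-)\ge c_0$ for an absolute constant $c_0\in(0,1)$.

*Proof.* Nonnegativity follows from (A.6). Write $\nu=\|v\|$ and $\eta=\|v\|_-$, and assume $\eta>0$.

The $\xi_i$ are independent fair signs. Put $R=-\sum_iv_i\xi_i$ and $F=R^2-\nu^2$. Then $\mathbb EF=0$ and
$$
\mathbb EF^2=2\Big(\nu^4-\sum_iv_i^4\Big)\ge2\nu^2\eta^2 .
$$
Bonami's inequality for polynomials of degree two in fair signs gives $\mathbb EF^4\le81(\mathbb EF^2)^2$ (O'Donnell, 2014, Chapter 9). Hölder's inequality yields $\mathbb E|F|\ge\|F\|_{L^2}/9$, so $\mathbb EF_+\ge\|F\|_{L^2}/18$. By the Paley–Zygmund inequality,
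$$
\mathbb P(F\ge\nu\eta/36)\ge1/1296 .
$$
Since $\eta\le\nu$, this event implies $|R|\ge\nu+\eta/100$. By symmetry,
$$
\mathbb P(R\ge\nu+\eta/100)\ge1/2592. \tag{A.7}
$$

Now condition on $\xi$. Let independent fair signs $\zeta_i$ select $e_2$ or $e_3$ whenever $\xi_i=-1$. Let $\phi$ equal $d(\cdot,o)$ on the second ray, $-d(\cdot,o)$ on the third, and zero on the first. Put $G=\phi(x)$.

Reversing all the $\zeta_i$ exchanges the second and third rays, so $G$ is odd in $\zeta$. By (A.6), reversing $\zeta_i$ alone changes $G$ by at most $2v_i$. The Efron–Stein inequality therefore gives $\mathbb E(G^2\mid\xi)\le\nu^2$.

The function $|G|$ is even in $\zeta$. Its conditional law is thus unchanged if we fix the sign belonging to the largest weight. Applying Efron–Stein to the remaining signs gives $\operatorname{Var}(|G|\mid\xi)\le\eta^2$.

Finally, $\psi\ge-|\phi|$, so $\beta\ge R-|G|$. On the event in (A.7), the variable $R-|G|$ has conditional mean at least $\eta/100$ and conditional variance at most $\eta^2$. Cantelli's inequality gives $\mathbb P(\beta\ge\eta/200\mid\xi)\ge1/40001$ there. Together with (A.7), this proves the lemma. ∎

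## Appendix B. Proofs

### B.1 Proof of Theorem 3.2

Number the geodesic steps $u=1,\dots,MN$, and write $t=t(u)=\lceil u/M\rceil$. Put $\alpha_u=a_t/M$, and define $A_u,\gamma_u$ as in Lemma A.1. Then $A_{Mt}=t^\lambda$.

Represent the draws by independent variables $J_u$, uniform on $\{1,\dots,t(u)\}$ and independent of the order of the data. Set $I_u=\tau_t(J_u)$. We compare three recursions:
$$
x_u=\Pi_{\gamma_u}(x_{u-1},\delta_{U_{I_u}}),\qquad
y_u=\Pi_{\gamma_u}(y_{u-1},P_t),\qquad
b=\Pi_{\gamma_u}(b,P_N).
$$
The first is Algorithm 1. The third is constant, with $b=\mathsf b(P_N)$.

The weights $a_t$ are nondecreasing and satisfy
$$
a_t\le\lambda t^{\lambda-1},\qquad H_t:=\sum_{q\le t}\frac{a_q}{q}\le\int_0^t\lambda z^{\lambda-2}\,dz\le2t^{\lambda-1}. \tag{B.1}
$$
Let $w_{t,i}=\sum_{v\le Mt}\alpha_v\mathbf 1\{I_v=i\}$ be the weight given to observation $i$ by time $t$. If the data are changed from $U$ to $U'$ while the indices $I_v$ stay fixed, then (A.5) gives
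$$
A_u\,d(x_u,x_u')\le\sum_{i\le t}w_{t,i}\,d(U_i,U_i'),\qquad
A_u\,d(y_u,y_u')\le H_t\sum_{i\le t}d(U_i,U_i'). \tag{B.2}
$$

Put $g_u=d^2(y_u,\cdot)-d^2(x_u,\cdot)$. To apply (A.4), we split $\delta_{U_{I_u}}-P_t$ into $\delta_{U_{I_u}}-Q_t$ and $Q_t-P_t$.

*Resampling error.* Let $I'$ be a conditionally independent copy of $I_u$ given the data. Then
$$
\mathbb E\int g_u\,d(\delta_{U_{I_u}}-Q_t)=\mathbb E\{g_u(U_{I_u})-g_u(U_{I'})\}.
$$
Exchanging $I_u$ and $I'$ leaves $y_u$ unchanged and moves $x_u$ by at most $\gamma_ud(U_{I_u},U_{I'})$.

The cell of $U_{I_u}$ is that of a uniformly chosen data point. Given all cell labels and draws, $U_{I_u}$ is uniform within this cell. Hence $U_{I_u}$ is uniform on the data set, as is $U_{I'}$, and $\mathbb E\,d^2(U_{I_u},U_{I'})\le4\sigma_N^2$. Lemma A.2 gives
$$
A_u\,\mathbb E\int g_u\,d(\delta_{U_{I_u}}-Q_t)\le4\alpha_u\sigma_N^2\le\frac{4\lambda\sigma_N^2}{M}\,t^{\lambda-1}. \tag{B.3}
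$$

*Error within cells.* Let $\mathcal G$ be generated by all the labels $L_j$ and all the draws $J_v$. It determines every $I_v$ and $w_{t,i}$. Given $\mathcal G$, the points of each cell occupy that cell's positions in uniformly random order.

For a nonempty cell $k$, let $h_k$ be four times the average of $d^2(\cdot,c_k)$ over its data points. Put $h_k=0$ for an empty cell. Then
$$
\mathbb E\,h_{L_j}=4r^2,\qquad \mathbb E\{d^2(U_i,U_j)\mid\mathcal G\}\le h_{L_j}\quad\text{if }L_i=L_j .
$$
By (4),
$$
\int g_u\,d(Q_t-P_t)=\frac1t\sum_{j\le t}\{g_u(U_{\tau_t(j)})-g_u(U_j)\}.
$$
In the $j$th term, exchange positions $j$ and $\tau_t(j)$. This preserves the conditional law given $\mathcal G$ and leaves every $I_v$ unchanged. Apply Lemma A.2 to $x_u$ and to $y_u$, using (B.2), to obtain
$$
A_u\,\mathbb E\int g_u\,d(Q_t-P_t)\le\frac1t\,\mathbb E\sum_{j\le t}\{w_{t,\tau_t(j)}+w_{t,j}+2H_t\}\,h_{L_j}. \tag{B.4}
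$$

By (B.1), the third summand contributes at most $16r^2t^{\lambda-1}$. For the second, the identity $L_{I_v}=L_{J_v}$ gives
$$
\frac1t\,\mathbb E\sum_{j\le t}w_{t,j}h_{L_j}=\frac1t\sum_{v\le Mt}\alpha_v\,\mathbb E\,h_{L_{J_v}}=4r^2t^{\lambda-1}.
$$

For the first summand, let $m_k$ be the number of visits to cell $k$ by time $t$. If $m_k\ge1$, let $i_k$ be the time of the last visit. At each time $q\in[i_k,t]$, the cell has count $m_k$ and representative $U_{i_k}$. Therefore
$$
\mathbb E(w_{t,i_k}\mid L_1,\dots,L_N)=\sum_{q=i_k}^t\frac{a_qm_k}{q}.
$$
Given $m_k=m\ge1$, the visit times form a uniform $m$-subset of $\{1,\dots,t\}$. Thus $\mathbb P(i_k\le q\mid m_k=m)=\binom qm/\binom tm$, and
$$
\mathbb E(w_{t,i_k}\mid m_k=m)\le a_t\binom tm^{-1}\sum_{q=m}^t\binom{q-1}{m-1}=a_t .
$$
The first summand of (B.4) consequently contributes at most
$$
\frac{a_t}{t}\sum_kh_k\,\mathbb E\,m_k=4r^2a_t\le4\lambda r^2t^{\lambda-1}.
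$$

The total in (B.4) is at most $4(\lambda+5)r^2t^{\lambda-1}\le14\lambda r^2t^{\lambda-1}$. Insert this and (B.3) into (A.4). Since $t\le N$ and $\sum_u\alpha_u=N^\lambda$,
$$
N\,\mathbb E\,d^2(x_{MN},y_{MN})\le14\lambda r^2+4\lambda\sigma_N^2/M. \tag{B.5}
$$

*Lag behind the sample mean.* Put $\tilde g_u=d^2(b,\cdot)-d^2(y_u,\cdot)$, and use
$$
P_t-P_N=\frac1{tN}\sum_{i\le t<j}(\delta_{U_i}-\delta_{U_j}).
$$
For $i\le t<j$, exchanging $U_i$ and $U_j$ preserves the law of the stream and leaves $b$ unchanged. By (B.2), it moves $y_u$ by at most $(H_t/A_u)\,d(U_i,U_j)$. Since $\mathbb E\,d^2(U_i,U_j)\le4\sigma_N^2$, Lemma A.2 gives
$$
A_u\,\mathbb E\int\tilde g_u\,d(P_t-P_N)\le8\sigma_N^2N^{\lambda-1}(1-t/N).
$$
Moreover,
$$
\sum_{t\le N}a_t(1-t/N)\le\int_0^N\lambda z^{\lambda-1}(1-z/N)\,dz=\frac{N^\lambda}{\lambda+1}.
$$
Hence (A.4) yields
$$
N\,\mathbb E\,d^2(y_{MN},b)\le8\sigma_N^2/\lambda. \tag{B.6}
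$$
Combining (B.5) and (B.6) through $d^2(x,b)\le2d^2(x,y)+2d^2(y,b)$ proves (9). ∎

### B.2 Proof of Theorem 3.3

Condition on the landmarks and on the multiset of retained observations. Their order is then uniform, while $r$, $s$ and $\hat\lambda$ are fixed. The error relative to $\mathsf b(P_N)$ vanishes if $s=0$, so assume $s>0$.

Since $r\le s$, we have $K^{-1/2}\le\theta\le\sqrt2$. The exponent in (7) therefore exists and satisfies $2/\theta\le\hat\lambda\le4/\theta$. Using $\sigma_N\le s$ and $M=K$, the right side of (9) is at most
$$
8s^2\theta+112s^2\theta=120\,s\,(r^2+s^2/K)^{1/2}.
$$
Now $\mathbb E\,s^2\le4\sigma^2$ and $\mathbb E\,r^2=\rho_K^2$. The Cauchy–Schwarz inequality and $n\le2N$ give
$$
n\,\mathbb E\,d^2\{\hat x_n,\mathsf b(P_N)\}\le480\,\sigma\rho_K+960\,\sigma^2/\sqrt K. \tag{B.7}
$$

It remains to restore the burn-in. The difference between $P_N$ and the full empirical measure is
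$$
\frac1{nN}\sum_{j\le B<i}(\delta_{Z_i}-\delta_{Z_j}).
$$
Exchanging $Z_i$ and $Z_j$ in this sum fixes $\bar x_n$ and moves $\mathsf b(P_N)$ by at most $d(Z_i,Z_j)/N$. Apply (A.4) with $u=1$, and then Lemma A.2 conditionally on the multiset of all observations. This gives
$$
\mathbb E\,d^2\{\mathsf b(P_N),\bar x_n\}\le\frac Bn\cdot\frac{4\sigma^2}{N}\le\frac{8\sigma^2B}{n^2}. \tag{B.8}
$$
Inequalities (B.7) and (B.8) prove (10).

For the last assertion we use the argument of Cover and Hart (1967). Let $Z_0$ be an independent observation. By separability, almost surely every ball centered at $Z_0$ has positive probability. Hence $\min_{k\le K}d^2(Z_0,Z_k)\to0$ almost surely. This minimum is bounded by the integrable variable $d^2(Z_0,Z_1)$, so $\rho_K\to0$. ∎

### B.3 Proof of Theorem 3.4

By conditioning on its independent randomness, we may take the scheme to be deterministic. Barycenters in $\mathbb R\times T$ are computed coordinatewise, and superscripts $\mathbb R$ and $T$ denote the two coordinates. Let $w$ be the weight vector of the output, and put
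$$
\Delta=\|w-n^{-1}\mathbf 1\|,\qquad \xi_i=\psi(Z_i^T),\qquad S=\sum_iw_i\xi_i,\qquad \bar\xi=\frac1n\sum_i\xi_i .
$$
Note that $\|w\|^2=1/n+\Delta^2$.

*The sample mean.* If some $e_j$ has empirical frequency $p>1/2$, then $\bar x_n^T$ lies on its ray at distance $2p-1$ from $o$. Otherwise $\bar x_n^T=o$. In particular, $\psi(\bar x_n^T)=\bar\xi$ when $\bar\xi\ge0$. Hoeffding's inequality for the frequencies of $e_2$ and $e_3$ gives
$$
\mathbb E\,d^2(\bar x_n,x_\star)\le\frac1n+\frac1{2n}+2e^{-n/8}. \tag{B.9}
$$

*The stored points.* Let $t=\lfloor(1-\varepsilon/2)n\rfloor$, and let $x_1,\dots,x_m$ be the points held after time $t$. Let $v^{(k)}$ be their weight vectors. Let $\beta_k$ be the variable of Lemma A.3 for the tripod coordinate of $x_k$.

The output is computed from $x_1,\dots,x_m$ and $Z_{t+1},\dots,Z_n$. Let $\omega_k$ be the weight of $x_k$ in this computation. Then $w_i=\sum_k\omega_kv_i^{(k)}$ for $i\le t$, and (A.6) gives
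$$
\psi(\tilde x_n^T)\ge S+\beta,\qquad \beta=\sum_k\omega_k\beta_k\ge0. \tag{B.10}
$$
The variable $\beta$ depends only on $Z_1,\dots,Z_t$.

We have $\mathbb E(\tilde x_n^{\mathbb R})^2=\|w\|^2$ and $\mathbb E\,S_+^2=\|w\|^2/2$. Also $(S+\beta)_+^2\ge S_+^2+\beta^2\mathbf 1\{S\ge0\}$. Therefore
$$
\mathbb E\,d^2(\tilde x_n,x_\star)\ge\frac3{2n}+\Delta^2+\mathbb E(\beta^2\mathbf 1\{S\ge0\}). \tag{B.11}
$$
Fix $0<\delta\le\sqrt\varepsilon/4$, to be chosen below as a function of $\varepsilon$.

*Case 1: $\Delta\ge\delta/\sqrt n$.* The risk bound follows from (B.9) and (B.11). The difference $\tilde x_n^{\mathbb R}-\bar x_n^{\mathbb R}$ is a weighted sum of fair signs, with second moment $\Delta^2$ and fourth moment at most $3\Delta^4$. By Paley–Zygmund, its absolute value is at least $\Delta/2$ with probability at least $3/16$. This proves (12).

*Case 2: $\Delta<\delta/\sqrt n$.* For each $k$, remove from $\{1,\dots,t\}$ the index of one largest entry of $v^{(k)}$. The remaining set $\mathcal I$ has at least $t-m\ge\varepsilon n/4$ elements for large $n$. Write $w_{\mathcal I}$ for the restriction of $w$ to $\mathcal I$. The triangle inequality gives
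$$
\Lambda:=\sum_k\omega_k\|v^{(k)}\|_-\ge\|w_{\mathcal I}\|\ge\frac{\sqrt{|\mathcal I|}}{n}-\Delta\ge\frac{\sqrt\varepsilon}{4\sqrt n}.
$$
The variable
$$
V=\Lambda^{-1}\sum_k\omega_k\|v^{(k)}\|_-\,\mathbf 1\{\beta_k\ge c_0\|v^{(k)}\|_-\}
$$
lies in $[0,1]$ and has mean at least $c_0$ by Lemma A.3. Hence $\mathbb P(V\ge c_0/2)\ge c_0/2$. Since $\beta\ge c_0\Lambda V$,
$$
\mathbb P(\beta\ge\kappa/\sqrt n)\ge c_0/2,\qquad \kappa=c_0^2\sqrt\varepsilon/8<1 .
$$

Put $h=2/\sqrt{c_0}$. By Chebyshev's inequality, $\sum_{i\le t}\xi_i\ge-h\sqrt n$ except with probability $c_0/4$. The remaining $n-t\ge\varepsilon n/2$ signs are independent of $Z_1,\dots,Z_t$. By the central limit theorem, their sum is at least $(h+1)\sqrt n$ with probability bounded below by a positive function of $\varepsilon$, for all large $n$. Thus
$$
\mathbb P(\beta\ge\kappa/\sqrt n,\ \bar\xi\ge1/\sqrt n)\ge2q
$$
for some $q>0$ that depends only on $\varepsilon$.

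Chebyshev's inequality also gives $\mathbb P\{|S-\bar\xi|>\kappa/(2\sqrt n)\}\le4\delta^2/\kappa^2$. Choose $\delta$ so that this is at most $q$. On an event of probability at least $q$, we then have $S\ge0$ and $\beta\ge\kappa/\sqrt n$, and (B.10) gives
$$
d(\tilde x_n,\bar x_n)\ge\psi(\tilde x_n^T)-\psi(\bar x_n^T)\ge S+\beta-\bar\xi\ge\frac{\kappa}{2\sqrt n}.
$$
This is the first assertion of (12). The last term of (B.11) is at least $q\kappa^2/n$, which together with (B.9) proves the second. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 3.5.* The weight vector of $x_t$ has entries $v_i=i^{-a}\prod_{j=i+1}^t(1-j^{-a})$. For large $t$, each of the last $\lfloor t^a\rfloor$ entries is at least a constant multiple of $t^{-a}$. Hence $\|v\|_-\ge c't^{-a/2}$ for some $c'>0$.

Since $\mathbb E\xi_i=0$, Lemma A.3 gives $\mathbb E\,\psi(x_t^T)\ge c_0^2\|v\|_-$ for every $t$. Both forms of $\tilde x_n$ give each iterate weight $1/n$. By (A.6),
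$$
\mathbb E\,d(\tilde x_n,x_\star)\ge\frac1n\sum_{t\le n}\mathbb E\,\psi(x_t^T)\ge cn^{-a/2}.
$$
∎

*Proof of Corollary 3.6.* Fix a large $n$ and let $c$ be as in Theorem 3.4. Give $(\mathbb R\times T)^D$ the squared distance obtained by averaging over its $D$ factors, and use the distribution $P_\circ^{\otimes D}$.

In each factor, the sample is one of $6^n$ possible sequences. These $D$ sequences are independent with law $P_\circ^{\otimes n}$. Choose $D$ so large that, with probability at least $1/2$, every possible sequence occurs with at least half its expected frequency.

Fix such a sample. The operations that the scheme actually performs on it define a fixed-weight scheme with the same memory, and this one scheme is applied in every factor. The squared distance from the output to $\bar x_n$ is therefore at least half the corresponding expected squared distance of that fixed-weight scheme under $P_\circ$. By (12), it is at least $c^3/(2n)$. Consequently $n\,\mathbb E\,d^2(\tilde x_n,\bar x_n)\ge c^3/4$, however the weights are chosen.

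Now choose large increasing $n_j$ with $\delta_{n_j}\le4^{-j}c^3/4$. Scale the space constructed for $n_j$ by $2^{-j}$, and form the $\ell^2$ product of these spaces, based at their population means. This is a separable Hadamard space, and the product distribution has compact support. At sample size $n_j$, the preceding argument applies to the $j$th component and gives the claim. ∎

### B.5 Proof of Proposition 3.7

A lower semicontinuous function $f$ satisfying the stated convexity inequality has a unique minimizer $x$ (Bačák, 2014b, Section 2.2). Letting $\gamma\downarrow0$ along a geodesic from $x$ gives $f(y)-f(x)\ge d^2(x,y)$. This replaces (A.1).

In Lemma A.1, use the integrand $g_u(z)=\ell(y_u,z)-\ell(x_u,z)$, which is $2d(x_u,y_u)$-Lipschitz on $\mathcal Z$. The terms involving $x_{u-1}$ and $y_{u-1}$ are still squared distances, so (A.2) bounds them as before.

Lemma A.2 holds with $\ell$ on the left and $d_{\mathcal Z}$ measuring the distance between $V$ and $V'$, by the Lipschitz assumption. The identity $\mathsf b(P_N)=\Pi_\gamma\{\mathsf b(P_N),P_N\}$ also remains true, because $\mathsf b(P_N)$ minimizes both terms of the proximal objective. Sections B.1 and B.2 use no other property of the loss. ∎

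## References

Allen-Zhu, Z., Yuan, Y., and Sridharan, K. (2016). Exploiting the structure: stochastic gradient methods using raw clusters. *Advances in Neural Information Processing Systems*, 29.

Arnaudon, M., Dombry, C., Phan, A., and Yang, L. (2012). Stochastic algorithms for computing means of probability measures. *Stochastic Processes and their Applications*, 122, 1437–1455.

Bačák, M. (2014a). Computing medians and means in Hadamard spaces. *SIAM Journal on Optimization*, 24, 1542–1566.

Bačák, M. (2014b). *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter.

Barden, D. and Le, H. (2018). The logarithm map, its limits and Fréchet means in orthant spaces. *Proceedings of the London Mathematical Society*, 117, 751–789.

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds. II. *The Annals of Statistics*, 33, 1225–1259.

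Bietti, A. and Mairal, J. (2017). Stochastic optimization with variance reduction for infinite datasets with finite sum structure. *Advances in Neural Information Processing Systems*, 30.

Billera, L. J., Holmes, S. P., and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics*, 27, 733–767.

Boukhateb, Y., Brunel, V.-E., and Stromme, A. J. (2026). Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2, 499–526.

Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. Preprint.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 21–27.

Davis, D., Drusvyatskiy, D., and Jiang, L. (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *The Annals of Statistics*, 52.

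Duchi, J. C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *The Annals of Statistics*, 49, 21–48.

Escande, P. (2024). On the concentration of the minimizers of empirical risks. *Journal of Machine Learning Research*, 25.

Frostig, R., Ge, R., Kakade, S. M., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *Proceedings of the 28th Conference on Learning Theory*.

Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. (2015). Variance reduced stochastic gradient descent with neighbors. *Advances in Neural Information Processing Systems*, 28.

Hotz, T., Huckemann, S., Le, H., Marron, J. S., Mattingly, J. C., Miller, E., Nolen, J., Owen, M., Patrangenaru, V., and Skwerer, S. (2013). Sticky central limit theorems on open books. *The Annals of Applied Probability*, 23, 2238–2258.

Mattingly, J. C., Miller, E., and Tran, D. (2023). Central limit theorems for Fréchet means on stratified spaces. Preprint.

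Miller, E., Owen, M., and Provan, J. S. (2015). Polyhedral computational geometry for averaging metric phylogenetic trees. *Advances in Applied Mathematics*, 68, 51–91.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 838–855.

Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electronic Journal of Statistics*, 13, 4280–4345.

Sherman, U., Koren, T., and Mansour, Y. (2021). Optimal rates for random order online optimization. *Advances in Neural Information Processing Systems*, 34.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 357–390.

Tripuraneni, N., Flammarion, N., Bach, F., and Jordan, M. I. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *Proceedings of the 31st Conference on Learning Theory*, 650–687.
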